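# Bayesian Distribution Regression from Prior Thickness Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression, a scalar outcome depends on a distribution that is seen only through a sample. Linero, Murray and Bose (2026) proved that a fractional posterior for this problem concentrates at the prior thickness rate $\epsilon_N$, provided that the prior is uniformly bounded and the groups are much larger than $\epsilon_N^{-2}$. They conjectured that boundedness is unnecessary. We construct a corrected posterior that, for an arbitrary prior, needs neither boundedness, tempering, nor large groups. It keeps the rate $\epsilon_N$ with two observations per group whenever a fixed prior has a polynomial rate slower than $N^{-1/4}$. We also settle the conjecture for their original DistBART posterior. Removing the truncation from a BART prior with Gaussian leaves costs a factor $\sqrt{\log N}$, and this factor is sharp. The loss disappears if the leaf variance is of order $1/\log N$, whereas Laplace leaves can make the posterior inconsistent.

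## 1 Introduction

We study the model $Y_i=f_{\psi_0}(G_i)+\varepsilon_i$, $i=1,\dots,N$, where $f_\psi(G)=\int\psi\,dG$ and the distribution $G_i$ is observed through $M_i$ draws $X_{ij}$. Linero, Murray and Bose (2026), henceforth LMB, put a prior $\Pi$ on $\psi$ and replace $G_i$ by the empirical distribution $\widehat G_i$. This gives
$$\Pi_N^\star(d\psi)\propto e^{\eta\ell(\psi)}\,\Pi(d\psi),\qquad \ell(\psi)=-\frac12\sum_i\{Y_i-f_\psi(\widehat G_i)\}^2 .$$
When $\Pi$ is a Bayesian additive regression trees (BART) prior, they call the method DistBART.

Let $\bar M$ be the harmonic mean of the $M_i$. Theorem 2 of LMB states that $\Pi_N^\star$ concentrates at the prior thickness rate $\epsilon_N$ under three further conditions: $\|\psi\|_\infty\le B$ almost surely under the prior, $\eta<1$, and $\bar M^{-1}=o(\epsilon_N^2)$. The first two exclude the posterior that DistBART actually samples. The third excludes data with many small groups.

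This paper contributes the following.

- For any prior, we define a corrected posterior that concentrates without these three conditions (Theorem 1). Its dependence on the group size is optimal under prior thickness, and optimal up to logarithms over Hölder classes (Proposition 1). In LMB's example of Lipschitz pairwise interactions, the required group size falls from $(N/\log N)^{1/2}$ to $\log^2N$.
- We give a concentration rate for the unmodified, untruncated DistBART posterior, including the case $\eta=1$ (Theorem 2). A mild rescaling of the leaves recovers LMB's rate exactly.
- We show that this rate is sharp (Theorem 3). In particular, the conjecture of LMB is false, even for the default BART prior and a fixed data generating distribution.

## 2 Background

### 2.1 Distribution Regression with Small Groups

**Plug-In Methods** Szabó et al. (2016) and Bachoc et al. (2025) give group sizes at which kernel ridge regression on the $\widehat G_i$ attains the rate available with known $G_i$. As in LMB, these sizes grow polynomially in $N$. Law et al. (2018) instead include the sampling error in a Bayesian model.

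**Bias Correction** Removing diagonal terms from a squared residual is a classical device, related to corrected scores (Nakamura, 1990) and jackknife instrumental variables (Angrist et al., 1999). The closest work to Theorem 1 is by Bibaut et al. (2024), who use this device over a bounded function class, in a model with individual-level outcomes. Their squared error bound is a product of critical radii at the total and within-group sample sizes. With bounded groups it is therefore of the order of a critical radius, rather than its square. Yan and Yao (2026) use the same device in kernel-based functional linear regression, and find a minimax phase transition in the number of measurements per subject. We borrow the correction. Our contribution is to control its fluctuations adaptively, for an arbitrary unbounded prior, using only prior mass near the truth.

### 2.2 Posterior Concentration

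**Unbounded Priors** Fractional posteriors concentrate in Rényi divergence under a prior mass condition (Bhattacharya et al., 2019), but this does not control the integrated $L_2$ error of unbounded functions. Xie et al. (2019) and Rosa (2025) obtain such control in ordinary regression, for series and Gaussian process priors. Their arguments use properties of a basis expansion, and do not cover learned partitions or distribution-valued predictors.

**Chaining** Our penalty treats the prior as a majorizing measure (Fernique, 1975; Talagrand, 1987), and its analysis uses the averaging argument of Garsia et al. (1970). Priors and chaining have been combined before by Audibert and Bousquet (2007) and by Asadi and Abbe (2020).

### 2.3 Bayesian Additive Regression Trees Priors

By a *BART prior* (Chipman et al., 2010) we mean a sum of a fixed number $T$ of independent trees on $[0,1]^P$, with $P$ fixed. A node at depth $j$ splits with probability $p_j$, where $c^{j+1}\le p_j<1$ for some $c>0$, and $p_j\to0$. The splitting coordinate is uniform, and the cut is uniform on the corresponding side of the node. The leaf values are independent, with density proportional to
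$$\exp(-|\mu/s|^q),\qquad 0<q\le2 .$$
The scale $s$ may depend on $N$ but is bounded above. The default prior of LMB has $p_j=0.95(1+j)^{-2}$, $q=2$, and fixed $s$.

A function is *$(d,S)$-sparse additive* if it is a sum of $S$ components, each depending on at most $d$ coordinates. Suppose that $S\le T$, the components are $\alpha$-Hölder with $\alpha\le1$, and $s^{-q}=O(\log N)$. Then BART priors satisfy Assumption 2 below with
$$\epsilon_N=(\log N/N)^{\alpha/(2\alpha+d)} .\tag{1}$$
Bounds of this type are due to Ročková and van der Pas (2020) and Ročková and Saha (2019). Appendix E proves the version we use.

## 3 Concentration without Truncation

We measure error by $\mathcal E(\psi)=\int\{f_\psi(G)-f_{\psi_0}(G)\}^2\,\mathscr G(dG)$, the square of the distance used by LMB. Of their assumptions, we retain only the following.

**Assumption 1 (Model).** The $G_i$ are iid from a law $\mathscr G$ on distributions on $[0,1]^P$. Given these, the $X_{ij}\sim G_i$ are independent. The errors $\varepsilon_i$ are iid $\operatorname{Normal}(0,1)$ and independent of everything else, and $\|\psi_0\|_\infty<\infty$.

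**Assumption 2 (Prior Thickness).** For some $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$, we have $\Pi(\|\psi-\psi_0\|_\infty\le\epsilon_N)\ge e^{-C_0N\epsilon_N^2}$ for all large $N$.

Each draw from $\Pi$ is a bounded function, but no common bound is imposed, and no bound on $\psi_0$ needs to be known. We take $\psi(x)$, $\|\psi\|_\infty$ and $\|\psi-\psi'\|_\infty$ to be jointly measurable in their arguments. In Theorems 1 and 2, the objects $\Pi$, $\mathscr G$, $M_i$ and $\psi_0$ may change with $N$, provided that $\|\psi_0\|_\infty$ stays bounded.

### 3.1 A Corrected Posterior for Arbitrary Priors

Suppose that $M_i\ge2$. We first replace $\ell$ by
$$\widetilde\ell(\psi)=-\frac12\sum_{i}\frac1{M_i(M_i-1)}\sum_{j\ne j'}\{Y_i-\psi(X_{ij})\}\{Y_i-\psi(X_{ij'})\}.$$
This is conditionally unbiased for the log-likelihood based on the true $G_i$. Its fluctuations can be large even where $\mathcal E(\psi)$ is small, so we offset them with a penalty computed from the prior. Define
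$$b_\psi=1+\|\psi\|_\infty,\qquad \varphi_\psi(u)=1-\log\Pi(\psi':\|\psi'-\psi\|_\infty\le u),\qquad v^2=\sum_i\frac{(1+|Y_i|)^2}{M_i},$$
and
$$\Gamma_k(\psi)=(N+v^2)4^{-k}+\varphi_\psi(2^{-k})+v\sum_{j=0}^k2^{-j}\sqrt{\varphi_\psi(2^{-j})} .$$
Let $\Gamma(\psi)$ be the minimum of $\Gamma_k(\psi)$ over integers $k\ge0$ with $4^k\le N$; it may be infinite. The *corrected posterior* is
$$\widetilde\Pi_N(d\psi)\propto\exp\big[\eta\{\widetilde\ell(\psi)-100\,b_\psi^3\,\Gamma(\psi)\}\big]\,\Pi(d\psi).$$
It does not depend on $\epsilon_N$, on $\mathscr G$, or on the size or smoothness of $\psi_0$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $M_i\ge2$, and $0<\eta\le1$. Let $\omega_N\to\infty$ be arbitrary, and set*
$$I_N=\int_{\epsilon_N}^1\sqrt{\varphi_{\psi_0}(u)}\,du,\qquad \delta_N^2=\epsilon_N^2+\frac{I_N+\omega_N}{\sqrt{N\bar M}} .$$
*There is a constant $U$, depending only on $\eta$, $C_0$ and $\|\psi_0\|_\infty$, such that*
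$$\widetilde\Pi_N\{\mathcal E(\psi)>U\delta_N^2\}=o_P(1).$$

Assumption 2 gives $I_N\lesssim\sqrt N\epsilon_N$. The squared rate can therefore always be taken to be
$$\epsilon_N^2+\epsilon_N\bar M^{-1/2}.\tag{2}$$
This is never of larger order than the squared rate $\epsilon_N^2+\bar M^{-1}$ of LMB, and it tends to zero even when $M_i=2$. Under LMB's condition on $\bar M$, only a vanishing fraction of the groups can be singletons, and these may be discarded.

A prior that does not change with $N$ is thick at all scales at once, and then the gain is much larger.

**Corollary 1.** *In Theorem 1, let $\Pi$ and $\psi_0$ be fixed, and let $\epsilon_N\asymp N^{-\gamma}(\log N)^t$ with $0<\gamma<1/2$ and $t\ge0$. Then $\widetilde\Pi_N\{\mathcal E(\psi)>U\epsilon_N^2\}=o_P(1)$ for some $U$ in each of the following cases:*

1. *$\gamma<1/4$, with no further condition on the $M_i$;*
2. *$\gamma=1/4$ and $\bar M\gtrsim\log^2N$;*
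3. *$\gamma>1/4$ and $\bar MN\epsilon_N^4\to\infty$.*

*For arbitrary $M_i\ge2$, the squared rate is at most $\epsilon_N^2+(N\bar M)^{-1/2}$ up to a factor $\log N$.*

The corollary applies to BART through (1). It also applies for every $\alpha>0$ to the soft trees of Linero and Yang (2018). For fixed $P$, they prove Assumption 2 with $\gamma=\alpha/(2\alpha+d)$ and a suitable $t$, under the conditions listed as A1–A6 in LMB.

**Remark on Inner Sample Size** For Lipschitz components, the following group sizes suffice for the rate (1).

| Interaction order | LMB, up to logarithms | Corollary 1 |
|---|---|---|
| $d=1$ | $N^{2/3}$ | $N^{1/3}$ |
| $d=2$ | $N^{1/2}$ | $\log^2N$ |
| $d\ge3$ | $N^{2/(2+d)}$ | $2$ |

A standard hypercube argument shows that these results cannot be materially improved.

**Proposition 1.** *Let $M_i=M$, and let $x_1,x_1',\dots,x_m,x_m'$ be distinct points. For each $\tau\in\{-1,1\}^m$, let $\psi_\tau$ satisfy $\psi_\tau(x_k)=-\psi_\tau(x_k')=\tau_ku$, where $u>0$. There is a $\mathscr G$ such that every estimator $\widehat f$, possibly randomized, satisfies*
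$$\|\widehat f-f_{\psi_\tau}\|_{L_2(\mathscr G)}^2\ge c\min\Big\{u^2,\ \frac mN+u\sqrt{\frac m{NM}}\Big\}$$
*with probability at least $1/8$ under some $\psi_0=\psi_\tau$. Here $c>0$ is universal.*

Take $u=1$, $m=\lceil N\epsilon_N^2\rceil$, and the uniform prior on the $\psi_\tau$. This shows that (2) is the best guarantee possible under Assumption 2 alone. In a Hölder ball, disjoint bumps allow $u\asymp m^{-\alpha/d}$. Taking $m\asymp N^{d/(2\alpha+d)}$ and then $m=1$ gives the lower bound $N^{-2\alpha/(2\alpha+d)}+(NM)^{-1/2}$, which matches Corollary 1 up to logarithms.

### 3.2 The Untruncated DistBART Posterior

We now return to $\Pi_N^\star$, with no correction and no penalty. Write $r_N^2=\epsilon_N^2+\bar M^{-1}$.

**Theorem 2.** *Let $\Pi$ be a BART prior. Suppose that Assumptions 1 and 2 hold, $M_i\ge1$, and $0<\eta\le1$. Put $\Lambda_N=1$ if $\eta<1$, and $\Lambda_N=\log N$ if $\eta=1$. Then, for a constant $U$ not depending on $\mathscr G$,*
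$$\Pi_N^\star\Big[\mathcal E(\psi)>U\Big\{\Lambda_Nr_N^2+s^2\,(Nr_N^2)^{2/q}\,\frac{\log N}N\Big\}\Big]=o_P(1).$$
*One may also take $\Lambda_N=1$ at $\eta=1$ if $p_j\le\bar c^{\,j}$ for some $\bar c<1$ and $Nr_N^2\ge N^c$ for some $c>0$.*

For Gaussian leaves of fixed variance, the rate is $r_N\sqrt{\log N}$. The next result shows that the extra factor is real.

**Theorem 3.** *Let $\Pi$ be a BART prior with $P=1$ and fixed $s$. Let $0<\eta\le1$, $0<\alpha\le1$, $\epsilon_N=(\log N/N)^{\alpha/(2\alpha+1)}$, and $M_i\ge N^{2+2/q}$. For every $\omega_N\to\infty$, there are an $\alpha$-Hölder function $\psi_0$ and a law $\mathscr G$, neither depending on $N$, such that Assumption 2 holds and*
$$\Pi_N^\star\Big\{\mathcal E(\psi)\le\frac1{\omega_N}\,(N\epsilon_N^2)^{2/q}\,\frac{\log N}N\Big\}\to0$$
*in probability along a subsequence.*

**Remark on Boundedness** For $\eta<1$, this example meets every hypothesis of LMB's theorem except boundedness of the prior. With the default prior, the posterior fails to concentrate at any prescribed rate $o(\epsilon_N\sqrt{\log N})$. The conjecture is therefore false, although by Theorem 2 it fails by only that factor. With Laplace leaves, the sharp squared rate is $N\epsilon_N^4\log N$, so the posterior can be inconsistent when $\alpha\le1/2$.

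**Remark on the Leaf Variance** Take Gaussian leaves with $s^2\asymp1/\log N$. The thickness rate (1) is unchanged, and Theorem 2 gives exactly the rate $r_N$ without truncation. This holds for all $\eta<1$, and for $\eta=1$ when the splitting probabilities decay geometrically. The Gibbs sampler of LMB applies without modification.

## 4 Discussion

**Limitations** The penalty in Theorem 1 involves prior small ball probabilities. We give no efficient algorithm for it, and its constant is not optimized. Theorem 2 concerns the practical procedure, but it keeps the term $\bar M^{-1}$ and treats $T$ and $P$ as fixed. Theorem 3 establishes sharpness for large groups and a worst-case $\mathscr G$. Like LMB, we take the error variance to be known.

**Extensions** It would be useful to replace $\Gamma$ by an explicit function of the tree structure, so that the corrected posterior could be sampled by backfitting. Another open question is which natural conditions on $\mathscr G$ remove the logarithmic loss for the default prior.

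## A Proof of Theorem 1

Throughout the appendices, $N$ is large, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive constants that may change from line to line.

Let $a_\psi=(f_\psi(G_i)-f_{\psi_0}(G_i))_{i\le N}$ and $Z(\psi)=\widetilde\ell(\psi)-\mathbb E\{\widetilde\ell(\psi)\mid G,Y\}$. Given $(G,Y)$, the $X_{ij}$ are independent with laws $G_i$. The conditional expectation is therefore $-\|\varepsilon-a_\psi\|^2/2$. It follows that $\widetilde\Pi_N(d\psi)\propto e^{\eta F(\psi)}\Pi(d\psi)$, where
$$F(\psi)=\langle\varepsilon,a_\psi\rangle-\tfrac12\|a_\psi\|^2+Z(\psi)-100\,b_\psi^3\Gamma(\psi).$$
Note that $Z(0)=0$. We use the following lemma, proved in Section A.4.

**Lemma 1.** *Let $\sigma(\psi,\psi')=2v\max(b_\psi,b_{\psi'})\|\psi-\psi'\|_\infty$. For every real $t$,*
$$\mathbb E\big[e^{t\{Z(\psi)-Z(\psi')\}}\mid G,Y\big]\le e^{t^2\sigma(\psi,\psi')^2/2}.$$
*Consequently $\mathbb E\exp[\{Z(\psi)-Z(\psi')\}^2/\{4\sigma(\psi,\psi')^2\}]\le\sqrt2$, with the convention $0/0=0$.*

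The mean and variance of $v^2$ are both at most $CN/\bar M$. Hence $v=O_P(\sqrt{N/\bar M})$. By Chebyshev's inequality, with probability tending to one,
$$v^2\le C(N/\bar M+N\epsilon_N^2).\tag{3}$$

### A.1 Control of the Denominator

Let $A^\star=\{\|\psi-\psi_0\|_\infty\le\epsilon_N\}$, and choose $k$ with $2\epsilon_N\le2^{-k}<4\epsilon_N$. Then $4^k\le N$. For $\psi\in A^\star$ and $j\le k$, the triangle inequality gives $\varphi_\psi(2^{-j})\le\varphi_{\psi_0}(2^{-j-1})$. In particular, $\varphi_\psi(2^{-k})\le CN\epsilon_N^2$. By monotonicity,
$$\sum_{j<k}2^{-j}\sqrt{\varphi_\psi(2^{-j})}\le4\sum_{j<k}\int_{2^{-j-2}}^{2^{-j-1}}\sqrt{\varphi_{\psi_0}(u)}\,du\le4I_N .$$
Thus $\Gamma(\psi)\le C\{(N+v^2)\epsilon_N^2+vI_N\}$ on $A^\star$. On the event (3), this is at most $CN\delta_N^2$, because $I_N\le C\sqrt N\epsilon_N$.

Now average over the prior conditioned on $A^\star$. The average of $\langle\varepsilon,a_\psi\rangle$ is $O_P(\sqrt N\epsilon_N)$. The average of $Z(\psi)$ is $O_P(v)$, by Lemma 1 with $\psi'=0$. Both are $o_P(N\delta_N^2)$. Also $\|a_\psi\|^2\le N\epsilon_N^2$ and $b_\psi\le C$ on $A^\star$. Jensen's inequality and Assumption 2 therefore give, with probability tending to one,
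$$\int e^{\eta F}\,d\Pi\ge e^{-CN\delta_N^2}.\tag{4}$$

### A.2 Control of the Numerator

Write $b_0=b_{\psi_0}$, and let $\nu$ be $\Pi$ plus a unit mass at the zero function. Define
$$\begin{aligned}
W_1&=\iint\exp\Big[\frac{\{Z(\psi')-Z(\psi'')\}^2}{4\sigma(\psi',\psi'')^2}\Big]\nu(d\psi')\,\nu(d\psi''),\\
W_2&=\int\exp\Big\{\frac{\langle\varepsilon,a_{\psi'}\rangle}4-\frac{\|a_{\psi'}\|^2}{32}\Big\}\Pi(d\psi'),\\
W_3&=\int\exp\Big\{\frac{N\mathcal E(\psi')/2-\|a_{\psi'}\|^2}{b_0^2b_{\psi'}^2}\Big\}\Pi(d\psi').
\end{aligned}$$
Lemma 1 gives $\mathbb EW_1\le4\sqrt2$, and normality gives $\mathbb EW_2=1$. We also have $\mathbb EW_3\le1$, because $\|\psi'-\psi_0\|_\infty\le b_0b_{\psi'}$ and $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$ for any random variable $V\in[0,1]$. Therefore
$$w=\log\max(1,W_1,W_2,W_3)=O_P(1).$$

Fix $\psi$ and an admissible $k$ with $\varphi_\psi(2^{-k})<\infty$. Abbreviate $b=b_\psi$, $a=a_\psi$, $\varphi_j=\varphi_\psi(2^{-j})$ and $\Gamma_k=\Gamma_k(\psi)$. For $0\le j\le k$, let $\Pi_j$ be the prior conditioned on the ball of radius $2^{-j}$ around $\psi$, so that $\Pi_j\le e^{\varphi_j}\Pi$. On these balls, $b_{\psi'}\le2b$. On the smallest one,
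$$\|a_{\psi'}\|^2\le2\|a\|^2+2N4^{-k}.\tag{5}$$

**Bound for the Sampling Error** Let $\Pi_{-1}$ be the unit mass at zero, and put $Z_j=\int Z\,d\Pi_j$. For $0\le j\le k$, we have $\Pi_j\otimes\Pi_{j-1}\le e^{2\varphi_j}\nu\otimes\nu$. Under $\Pi_j\otimes\Pi_{j-1}$, almost surely $\sigma\le12vb^22^{-j}$; for $j=0$ this uses $\|\psi'\|_\infty\le b$. Jensen's inequality for $x\mapsto e^{x^2}$ gives
$$|Z_j-Z_{j-1}|\le24vb^22^{-j}\sqrt{2\varphi_j+w}.$$
Since $Z_{-1}=0$, summing over $j$ yields
$$|Z_k|\le34b^2\Gamma_k+48vb^2\sqrt w.\tag{6}$$

**Bound for the Noise** Let $\bar a=\int a_{\psi'}\,\Pi_k(d\psi')$. By Jensen's inequality, the $\Pi_k$-average of the exponent in $W_2$ is at most $\varphi_k+w$. With (5), this gives
$$\langle\varepsilon,\bar a\rangle\le\tfrac14\|a\|^2+4\Gamma_k+4w.\tag{7}$$

**Bound for the Risk** Some $\psi'$ in the smallest ball has exponent at most $\varphi_k+w$ in $W_3$. For this function,
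$$N\mathcal E(\psi')\le2\|a_{\psi'}\|^2+8b_0^2b^2(\varphi_k+w).$$
Using $\mathcal E(\psi)\le2\mathcal E(\psi')+2\cdot4^{-k}$ and (5), we get
$$N\mathcal E(\psi)\le8\|a\|^2+10N4^{-k}+16b_0^2b^2(\varphi_k+w).$$
With $c_0=1/(32b_0^2)$, it follows that
$$c_0N\mathcal E(\psi)\le\tfrac14\|a\|^2+b^2\Gamma_k+b^2w.\tag{8}$$

**Putting the Bounds Together** Let $D_k(\psi)=\langle\varepsilon,a-\bar a\rangle+Z(\psi)-Z_k$. Add (6)–(8), and use $\Gamma_k\ge\max(1,v)$ and $b^2x\le b^3+x^3$ for $x\ge0$. This gives
$$\langle\varepsilon,a\rangle-\tfrac12\|a\|^2+Z(\psi)+c_0N\mathcal E(\psi)\le D_k(\psi)+88b^3\Gamma_k+\xi,\tag{9}$$
where $\xi=4w+w^3+48vw^{3/2}$ depends on neither $\psi$ nor $k$.

The difference $Z(\psi)-Z_k$ is an average of increments with $\sigma\le4vb2^{-k}$, and $\|a-\bar a\|^2\le N4^{-k}$. Apply Lemma 1 and Jensen's inequality given $(G,Y)$, and then integrate over $\varepsilon$. We obtain $\mathbb EV_k(\psi)\le1$, where
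$$V_k(\psi)=\exp\{D_k(\psi)-8b^2(N+v^2)4^{-k}\}.$$
Set $V_k(\psi)=0$ when $\varphi_\psi(2^{-k})=\infty$.

We have $12b^3\Gamma_k\ge8b^2(N+v^2)4^{-k}+N4^{-k}$. Using (9) at the $k$ that attains $\Gamma(\psi)$, we conclude that
$$\int e^{F+c_0N\mathcal E}\,d\Pi\le e^\xi\sum_{k:\,4^k\le N}e^{-N4^{-k}}\int V_k\,d\Pi .$$
The sum has expectation at most $\sum_{i\ge0}e^{-4^i}<1$. Moreover, $\xi=O_P(1+\sqrt{N/\bar M})=o_P(N\delta_N^2)$. The integral is thus finite almost surely and, with probability tending to one,
$$\int e^{F+c_0N\mathcal E}\,d\Pi\le e^{N\delta_N^2}.\tag{10}$$

### A.3 Controlling the Posterior

Since $\eta\le1$, Jensen's inequality and (10) give
$$\int_{\{\mathcal E>U\delta_N^2\}}e^{\eta F}\,d\Pi\le e^{-\eta c_0UN\delta_N^2}\Big(\int e^{F+c_0N\mathcal E}\,d\Pi\Big)^\eta\le e^{-\eta(c_0U-1)N\delta_N^2}.$$
Divide by (4) and take $U$ large. ∎

### A.4 Proof of Lemma 1

Let $b=\max(b_\psi,b_{\psi'})$ and $u=\|\psi-\psi'\|_\infty$. Each product $\{Y_i-\psi(x)\}\{Y_i-\psi(x')\}$ differs from its counterpart for $\psi'$ by at most $2(1+|Y_i|)bu$. A given $X_{ij}$ enters $2(M_i-1)$ products. Changing it therefore alters $\widetilde\ell(\psi)-\widetilde\ell(\psi')$ by at most $c_{ij}=4(1+|Y_i|)bu/M_i$.

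McDiarmid's inequality bounds the conditional moment generating function by $\exp(t^2\sum_{i,j}c_{ij}^2/8)=\exp(2t^2v^2b^2u^2)$. For the last assertion, integrate this bound over $t\sim\operatorname{Normal}\{0,1/(2\sigma^2)\}$. ∎

### A.5 Proof of Corollary 1

For small $u$, choose $n\asymp u^{-1/\gamma}\log^{t/\gamma}(e/u)$ with $\epsilon_n\le u$. Assumption 2 at sample size $n$ gives
$$\varphi_{\psi_0}(u)\le Cu^{2-1/\gamma}\log^{t/\gamma}(e/u).$$
By monotonicity, this extends to all $u\le1$. Integration gives $I_N\lesssim\sqrt N\epsilon_N^2$ if $\gamma<1/4$, $I_N\lesssim\sqrt N\epsilon_N^2\log N$ if $\gamma=1/4$, and $I_N\lesssim1$ if $\gamma>1/4$. Apply Theorem 1 with $\omega_N$ growing sufficiently slowly. ∎

## B Proof of Proposition 1

Draw $k$ uniformly from $\{1,\dots,m\}$ and an independent uniform sign $\xi$. For $\lambda\in(0,1)$, let
$$G=\frac{1+\xi\lambda}2\,\delta_{x_k}+\frac{1-\xi\lambda}2\,\delta_{x_k'} .$$
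Then $f_{\psi_\tau}(G)=\tau_k\xi\lambda u$, and the sample reveals $k$. Given $k$, let $p_\pm$ be the law of the $M$ draws when $\xi=\pm1$, and let $g_\pm$ be the $\operatorname{Normal}(\pm\lambda u,1)$ density. The data from one group have conditional density $(p_+g_{\tau_k}+p_-g_{-\tau_k})/2$.

The two densities for $\tau_k=\pm1$ have difference $(p_+-p_-)(g_+-g_-)/2$ and sum $(p_++p_-)(g_++g_-)/2$. Write $\Delta(p,p')=\int(p-p')^2/(p+p')$, which lies between one and two times $\int(\sqrt p-\sqrt{p'})^2$. Flipping one sign of $\tau$ changes the law of one group, as measured by $\Delta$, by
$$\frac{\Delta(p_+,p_-)\,\Delta(g_+,g_-)}{2m}\le\frac Cm\min(1,M\lambda^2)\,\lambda^2u^2 .$$

Choose
$$\lambda^2u^2=c\min\big[u^2,\ \max\{m/N,\ u\sqrt{m/(NM)}\}\big]$$
with $c<1$. The preceding bound is then at most $Cc/N$. For small $c$, subadditivity of squared Hellinger distance shows that neighbouring sign vectors give data laws within total variation distance $1/2$.

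By Assouad's argument, any estimator of a uniformly drawn $\tau$ gets an expected fraction of at least $1/4$ of the signs wrong. It therefore gets at least $m/8$ wrong with probability at least $1/8$. Estimate $\tau_k$ by the sign of $\widehat f$ at the distribution indexed by $(k,+1)$. Each error contributes at least $\lambda^2u^2/(2m)$ to the squared loss. ∎

## C Proof of Theorem 2

Put $\theta_\psi=(f_\psi(\widehat G_i))_i$ and $\theta^\circ=(f_{\psi_0}(G_i))_i$, and define
$$Q(\psi)=\|\theta_\psi-\theta^\circ\|^2,\qquad L(\psi)=\langle\varepsilon,\theta_\psi-\theta^\circ\rangle-Q(\psi)/2 .$$
Then $\Pi_N^\star(d\psi)\propto e^{\eta L(\psi)}\Pi(d\psi)$. We use two lemmas, proved at the end of this appendix. The first collects standard arguments of Ghosal et al. (2000) and Bhattacharya et al. (2019).

**Lemma 2.** *Condition on the $G_i$ and $X_{ij}$, and suppose that $\Pi(Q\le R)\ge e^{-R}$. Each of the following sets has expected posterior mass at most $R^{-1}+e^{-R}$:*

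*(a) any fixed set of prior mass at most $e^{-4R}$;*

*(b) the set $\{\eta L<-4R\}$;*

*(c) the set $\{\eta(1-\eta)Q>8R\}$.*

The second lemma takes the place of boundedness.

**Lemma 3.** *There is a constant $C=C(T,P)$ such that, with probability tending to one, every sum $g$ of $T$ trees, with vector of leaf values $\beta$, satisfies*
$$N\|f_g\|_{L_2(\mathscr G)}^2\le C\sum_if_g(\widehat G_i)^2+C\|\beta\|^2\log N .$$

We also need a covering fact. Rectangles have VC dimension $2P$. For any probability measure $\nu$, they are therefore covered by $(C/u)^{2P}$ balls of radius $u$ in $L_1(\nu)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Take $\nu$ to be the average of at most $2N$ given distributions, and round the coefficients. This yields:

**(Net)** For $1\le k\le N^C$, the linear combinations of $k$ rectangle indicators with coefficients bounded by $N^C$ have a net of size $N^{C'k}$. The net approximates $f_g$ to within $1/(8N)$ at all the given distributions.

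### C.1 Control of the Leaves

The quantity $Q(\psi_0)$ is a sum of independent, bounded, nonnegative terms with total mean at most $CN/\bar M$. By Chebyshev's inequality, $Q(\psi_0)\le CNr_N^2$ with probability tending to one. On the ball in Assumption 2, we have $Q\le2N\epsilon_N^2+2Q(\psi_0)$. Lemma 2 therefore applies with $R=CNr_N^2$, chosen so that this ball has prior mass at least $e^{-R}$ and lies in $\{Q\le R\}$.

There are at most $4^k$ tree shapes with $k$ splits, and fewer than $2^{j_0}$ nodes have depth below $j_0$. For $k\ge2^{j_0}$, a tree thus has $k$ splits with probability at most
$$4^k\Big(\sup_{j\ge j_0}p_j\Big)^{k-2^{j_0}} .$$
For a suitable fixed $j_0$, this is at most $C2^{-k}$. If $p_j\le\bar c^{\,j}$, taking $2^{j_0}\in[k/4,k/2]$ gives $Ce^{-ck\log k}$ instead.

Let $K$ be the total number of leaves. Put $K^\star=CR$ in general, and $K^\star=CR/\log N$ under the additional conditions at the end of Theorem 2. Given the trees, $\mathbb E\exp(\frac12\sum|\mu/s|^q)=2^{K/q}$, where the sum is over leaves. For large enough constants, the set
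$$\mathcal S=\Big\{K\le K^\star,\ \sum|\mu|^q\le Cs^qR\Big\}\tag{11}$$
therefore satisfies $\Pi(\mathcal S^c)\le e^{-4R}$. By Lemma 2(a), its posterior mass tends to one. Since $q\le2$, we have $\|\beta\|^2\le Cs^2R^{2/q}$ on $\mathcal S$.

### C.2 Controlling the Posterior

We claim that $Q\le C\Lambda_NR$ with posterior mass tending to one. For $\eta<1$, this is Lemma 2(c). For $\eta=1$, use (Net), a Gaussian union bound, and $\|\varepsilon\|\le2\sqrt N$. With probability tending to one, uniformly on $\mathcal S$,
$$\langle\varepsilon,\theta_\psi-\theta^\circ\rangle\le C\sqrt{K^\star\log N}\,(\sqrt Q+1)+2 .$$
Lemma 2(b) then gives $Q\le C(R+K^\star\log N)$, which proves the claim.

The ball in Assumption 2 has more prior mass than $\mathcal S^c$, so it contains some $\psi_1\in\mathcal S$. Apply Lemma 3 to $\psi-\psi_1$, which is a sum of $2T$ trees. For all $\psi\in\mathcal S$,
$$N\mathcal E(\psi)\le2N\epsilon_N^2+C\{Q(\psi)+Q(\psi_1)\}+Cs^2R^{2/q}\log N .$$
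Since $Q(\psi_1)\le R$, the theorem follows. ∎

### C.3 Proof of Lemma 2

Average $\langle\varepsilon,\theta_\psi-\theta^\circ\rangle$ over the prior conditioned on $\{Q\le R\}$. The result is a centered normal variable with variance at most $R$, so it exceeds $-R$ with probability at least $1-1/R$. On this event, Jensen's inequality gives $\int e^{\eta L}\,d\Pi\ge e^{-3R}$.

Next, $\mathbb Ee^{\eta L}=e^{-\eta(1-\eta)Q/2}\le1$. The integral of $e^{\eta L}$ over the set in (a) or (c) thus has expectation at most $e^{-4R}$. For (b), the same bound holds pointwise. ∎

### C.4 Proof of Lemma 3

We bound the quadratic form through its level sets, in the spirit of Vapnik (1998) and Koltchinskii and Mendelson (2015). The point specific to trees is that only large leaves affect high levels.

By homogeneity, assume that $\|\beta\|=1$, so that $|g|\le T$. Consider the levels $t=2^jN^{-1/2}<T$, $j\ge0$. Let $\mathcal F_k$ be the set of linear combinations of $k$ rectangle indicators with coefficients in $[-1,1]$. We first show that, with probability tending to one,
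$$\sum_i\mathbb P\{|f_h(\widehat G_i)|>7t/8\}\le8\,\#\{i:|f_h(\widehat G_i)|>5t/8\}+Ak\log N\tag{12}$$
for all levels $t$, all $1\le k\le64T^2N$, and all $h\in\mathcal F_k$. Here $A$ is a large constant.

Fix $(t,k)$, and suppose that (12) fails at $h$. Let $\widehat G_i'$ be independent copies of the $\widehat G_i$. The left side of (12) is at least $8$. By Chebyshev's inequality, with conditional probability at least $1/2$, the count $\#\{i:|f_h(\widehat G_i')|>7t/8\}$ is at least half of that left side.

Condition on the unordered pairs $\{\widehat G_i,\widehat G_i'\}$, and apply (Net) to these $2N$ distributions. On the event just described, some net point $\widetilde h$ has
$$\sum_i(I_i'-4I_i)>\tfrac A2k\log N,$$
where $I_i$ and $I_i'$ indicate that $|f_{\widetilde h}|>3t/4$ at $\widehat G_i$ and $\widehat G_i'$, respectively. Under independent random swaps within the pairs,
$$\mathbb Ee^{(I_i'-4I_i)/2}\le\max\{1,(e^{1/2}+e^{-2})/2\}=1 .$$
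Hence (12) fails at $(t,k)$ with probability at most $2N^{Ck-Ak/4}$. For large $A$, the sum over $(t,k)$ tends to zero.

Now let $g_t$ retain only the leaves of $g$ with $|\mu|>t/(8T)$, and let $k(t)\le64T^2N$ be their number. Every point lies in $T$ leaves, so $\|g-g_t\|_\infty\le t/8$. Applying (12) to $g_t$ gives
$$\sum_i\mathbb P\{|f_g(\widehat G_i)|>t\}\le8\,\#\{i:|f_g(\widehat G_i)|>t/2\}+Ak(t)\log N .$$
This also holds when $k(t)=0$, since the left side is then zero.

For $|x|\le T$ we have $x^2\le N^{-1}+4\sum_tt^21(|x|>t)$. For any $y\ge0$ we have $\sum_{t<y}t^2\le4y^2/3$, and so $\sum_tt^2k(t)\le CT^2\|\beta\|^2$. Multiplying the last display by $4t^2$ and summing over levels yields
$$\sum_i\mathbb Ef_g(\widehat G_i)^2\le1+C\sum_if_g(\widehat G_i)^2+C\log N .$$
Finally, $\mathbb Ef_g(\widehat G_i)^2\ge\|f_g\|_{L_2(\mathscr G)}^2$ by Jensen's inequality given $G_i$. ∎

## D Proof of Theorem 3

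The truth will have many small bumps. We arrange that it is cheaper, under the prior, to imitate their effect with tall spikes in a region to which the observed groups give little mass. The spikes then cause large errors on rare groups absent from the sample. We first build one block for a single sample size, and then combine the blocks.

### D.1 Construction of a Block

Fix an open interval $\mathcal I\subset(0,1)$ and a weight $w>0$. Fix also finitely many *old groups*, with total probability at most $1-4w$. These are finitely supported distributions outside $\mathcal I$, where $\psi_0$ is already defined and takes values in $[0,1]$.

Choose $\gamma>0$ with $\epsilon_N=o(N^{-2\gamma})$ and, if $q<2$, with $3\gamma<2/q-1$. A small $\kappa\in(0,1)$ will be chosen later. The constants $C,c$ may depend on all these fixed objects, but not on $\kappa$. Set $R=\kappa N\epsilon_N^2$, $m=\lceil\epsilon_N^{-1/\alpha}\rceil$, and
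$$n=\begin{cases}\lceil R/\log N\rceil,&q=2,\\ \lceil\min(\omega_N^{q/4},\log N)\rceil,&q<2,\end{cases}\qquad h=(R/n)^{1/q},\qquad J=\lceil nN^\gamma\rceil .$$
Then $n,h\to\infty$, $R\ge N^{1/3}$, $R/\log N\le\kappa m$, and $m+J=o(N^{1-3\gamma})$.

In the left half of $\mathcal I$, place points $u_0<x_1<u_1<\dots<x_m<u_m$ with common spacing $\Delta\asymp1/m$. Let $\psi_0$ interpolate linearly between the values $0$ at the $u_k$ and $a=\Delta^\alpha\asymp\epsilon_N$ at the $x_k$. Let it vanish on the rest of $\mathcal I$. In the right half, place points $y_0<z_1<y_1<\dots<z_J<y_J$ with spacing of order $1/J$. We call the $u_k$ and $y_j$ *guards*.

Let $H$ be uniform on the $z_j$. Define $\rho$ and $\zeta$ by
$$\rho\,nh/J=(1-\rho)a,\qquad J(1-\zeta)^N=2n .$$
Then $\rho\to0$, $\zeta\sim\gamma\log N/N$, and $J\zeta\to0$. Besides the old groups, $\mathscr G$ assigns

- total probability $w$, uniformly, to the $\delta_{u_k}$;
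- total probability $w$, uniformly, to the $\delta_{y_j}$;
- total probability $w$, uniformly, to the mixtures $(1-\rho)\delta_{x_k}+\rho H$;
- probability $\zeta$ to each $\delta_{z_j}$.

The remaining probability goes to $\delta_0$. The union $\mathcal X$ of all the supports has $o(N)$ points, which are at least $1/N$ apart.

Call $j$ *unseen* if $\delta_{z_j}$ is not among $G_1,\dots,G_N$. We keep the notation of Appendix C. With probability tending to one, the following three statements hold.

1. Each group of the first and third kinds occurs at least $cN/m$ times, and each of the second kind at least $cN/J$ times. This follows from Chernoff's bound. These counts exceed $N^{3\gamma}$.
2. The number of unseen indices is between $n$ and $3n$. Indeed, its mean is $2n$, and its variance is at most $2n$ by negative correlation.
3. Whenever $\|\psi\|_\infty\le N^{1/q}$, we have $\sum_i\{f_\psi(\widehat G_i)-f_\psi(G_i)\}^2\le1$. Indeed, this sum is at most $N^{2/q}\sum_i\|\widehat G_i-G_i\|_1^2$, whose mean is at most $N^{2/q}\sum_i|\mathcal X|/M_i=o(1)$.

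We condition on $G_i$ and $X_{ij}$ satisfying these statements.

### D.2 Control of the Denominator

Define $\psi^\dagger$ on $\mathcal X$ to equal $h$ at $n$ unseen points $z_j$, zero at the other points of the block, and $\psi_0$ elsewhere. By the choice of $\rho$, we have $f_{\psi^\dagger}(G_i)=f_{\psi_0}(G_i)$ for every $i$.

Along the ordered set $\mathcal X$, the function $\psi^\dagger$ changes value in at most $2n+C$ gaps. Require the first tree to cut once in each such gap, and the other trees not to split. Require every leaf to lie within $1/(TN)$ of its target, which is the value of $\psi^\dagger$ for the first tree and zero for the others. By Lemma 4 in Appendix E, this event has prior probability at least
$$\exp\{-Cn(\log N+h^q)\}\ge e^{-CR}.$$
On this event, $Q\le4$ by statement 3. Lemma 2 therefore applies with $CR$ in place of $R$. As in (11), we may restrict attention to functions with
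$$K\le CR,\qquad \|\psi\|_\infty\le CR^{1/q}\le N^{1/q},\qquad L(\psi)\ge-CR .\tag{13}$$

### D.3 Control of the Partition

The cuts of all the trees divide $[0,1]$ into at most $K$ intervals, which we call *pieces*. Almost surely, the cuts avoid $\mathcal X$. Call a piece *low* if $|\psi|\le N^{-\gamma}$ on it.

Each piece lies in some leaf that contains no piece to its left. Condition on the trees, and integrate out these leaves from right to left. Any $k$ specified pieces are then all low with probability at most $(CN^{-\gamma})^k$. Hence the prior probability that $K\le CR$ and at least $k$ pieces are low is at most $2^{CR}(CN^{-\gamma})^k$. By Lemma 2(a), we may assume that at most $CR/\log N$ pieces are low.

Call $x_k$ or $z_j$ *irregular* if there is a cut between its two neighbouring guards. The right guards of distinct irregular points lie in distinct pieces. By statement 1, each guard outside the low pieces contributes at least $N^\gamma$ to $Q$. Therefore
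$$\#\{\text{irregular points}\}\le CR/\log N+QN^{-\gamma}.\tag{14}$$
The number of changes of value of $\psi$ along $\mathcal X$ is at most twice this count plus $C$.

Functions on $\mathcal X$ with at most $k\ge1$ changes lie in at most $N^k$ linear spaces of dimension at most $k+1$. The vector $\theta_\psi$ is linear in the restriction of $\psi$ to $\mathcal X$. Apply a chi-squared tail bound in each image space, enlarged by $\theta^\circ$, and take a union bound. With probability tending to one,
$$\langle\varepsilon,\theta_\psi-\theta^\circ\rangle\le C\sqrt{kQ\log N}$$
for all $k\ge1$ and all such functions.

Combining this with (13) and (14) gives $Q\le CR+CQN^{-\gamma}\log N$, and so $Q\le CR$. Thus at most $CR/\log N$ points are irregular. By statement 3, we also have
$$\sum_i\{f_\psi(G_i)-f_{\psi_0}(G_i)\}^2\le CR .\tag{15}$$

### D.4 Controlling the Posterior

Since $R/\log N\le\kappa m$, at least half of the $x_k$ are regular when $\kappa$ is small. Let $\bar\psi=f_\psi(H)$, and let $e_k$ be the value of $f_\psi-f_{\psi_0}$ at the $k$th mixture. For regular $x_k$ we have $\psi(x_k)=\psi(u_k)$, so
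$$\rho\bar\psi-(1-\rho)a=e_k-(1-\rho)\psi(u_k).$$
Square this identity and sum over the regular $x_k$. Statement 1 and (15) give
$$\{\rho\bar\psi-(1-\rho)a\}^2\le CR/N=C\kappa\epsilon_N^2 .$$
Fix $\kappa$ so small that this is at most $a^2/16$. Since $\rho\le1/2$, we obtain $\rho\bar\psi\ge(1-\rho)a/2$. Equivalently,
$$\sum_j\psi(z_j)\ge nh/2 .$$

We next find a set $E$ with $|E|\le Cn$ and $\sum_{j\notin E}|\psi(z_j)|=o(nh)$.

**Gaussian Leaves** Let $E$ index the irregular $z_j$. Statement 1 and (15) give $\sum_j\psi(y_j)^2\le CRJ/N$. By Cauchy–Schwarz,
$$\sum_{j\notin E}|\psi(z_j)|\le\sum_{j\ge1}|\psi(y_j)|\le CJ\epsilon_N=o(n).$$

**Heavier Tails** For $q<2$, let $E$ be the set of unseen indices. By (15) and Cauchy–Schwarz, $\sum_{j\notin E}|\psi(z_j)|\le C\sqrt{JR}$. This is $o(h)$, because $JR/h^2\le CN^\gamma(\log N)^CR^{1-2/q}\to0$.

In both cases, another application of Cauchy–Schwarz gives $\sum_j\psi(z_j)^2\ge cnh^2$. With posterior mass tending to one in probability, we therefore have
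$$\zeta\sum_j\psi(z_j)^2\ge c\,n^{1-2/q}R^{2/q}\,\frac{\log N}N>\frac1{\omega_N}(N\epsilon_N^2)^{2/q}\,\frac{\log N}N .\tag{16}$$
The last step uses $n^{1-2/q}\ge c\,\omega_N^{-1/2}$. The left side of (16) is a lower bound for $\mathcal E(\psi)$.

### D.5 Combining the Blocks

Put $N_0=1$. At stage $b\ge1$, use the interval $\mathcal I_b=(2^{-b},2^{1-b})$ and the weight $w_b=2^{-b}/(4N_{b-1})$. Treat the groups of earlier blocks as old groups. Choose $N_b>N_{b-1}$ so large that the new block has probability at most $4w_b$, and the set where (16) fails has expected posterior mass at most $2^{-b}$.

Let $\mathscr G$ contain all the blocks, with the remaining probability on $\delta_0$. Let $\psi_0$ be the sum of the block functions. These are nonnegative, have disjoint supports, and are $\alpha$-Hölder with constant one. Their sum equals their supremum, so it is also $\alpha$-Hölder. Assumption 2 holds by (1).

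At sample size $N_b$, the data law under this model differs from the law at stage $b$ by at most $N_b\sum_{b'>b}4w_{b'}\le2^{-b}$ in total variation. The groups $\delta_{z_j}$ of block $b$ keep their probabilities, so the left side of (16) still bounds $\mathcal E(\psi)$ from below. The posterior mass in the theorem thus has expectation at most $2^{1-b}$ at $N=N_b$. ∎

## E Details on the BART Prior

**Lemma 4.** *Choose $d$ coordinates and, in each, $k\ge1$ disjoint intervals of length at least $\lambda$. With prior probability at least $\exp\{-C(k+1)^d\log(2/\lambda)\}$, a tree has the following form. It cuts the first coordinate once in each of its intervals, cuts every resulting cell in the same way along the second coordinate, and so on, with no other cuts.*

*Proof.* Arrange the cuts for each coordinate in a balanced binary tree. The full tree has $(k+1)^d$ leaves and depth at most $d\lceil\log_2(k+1)\rceil$. Each required split therefore has probability at least $(k+1)^{-C}$. The required coordinate has probability $1/P$. The required interval lies within the side of the current cell, so it receives the cut with probability at least $\lambda$. Each leaf stops with probability at least $1-\sup_jp_j>0$. Multiply these bounds and use $k\le1/\lambda$. ∎

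To verify (1), let $0<u\le1$ and assign one tree to each additive component. In each coordinate of that component, take $k\asymp u^{-1/\alpha}$ intervals of length $1/k$. The cells in Lemma 4 have sides at most $2/k$ in those coordinates. For a suitable constant in $k$, the component varies by at most $u/(2T)$ on each cell.

Leave the other trees unsplit, with target value zero. Each leaf falls within $u/(2T)$ of its target with probability at least $cu\exp(-Cs^{-q})$. Hence
$$\varphi_{\psi_0}(u)\le Cu^{-d/\alpha}\{\log(2/u)+s^{-q}\}.$$
When $s^{-q}=O(\log N)$ and $u=\epsilon_N$ is given by (1), the right side is at most $CN\epsilon_N^2$. This is Assumption 2.
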